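# Community recovery in stock co-jump networks: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that the SCORE-DMP algorithm of Ding, Li, Liu and Zheng (2024) recovers the communities of a co-jump network exactly. As in their work, $N$ stocks are observed for a time $T$ with $\log N=o(T)$, the jump rates are bounded above and below, the communities are balanced and their number is given, and the intensity matrix is fixed, entrywise positive and nonsingular. The proof uses no population eigenvectors, and their eigengap assumption is not needed. The failure probability is $o(N^{-q})$ for every $q$ if the clustering step is a constant-factor $k$-means solution or the best of $\lceil\log N\rceil$ runs of $k$-means++. For a single run it tends to zero, but we show that it can be of order $N^{-2}$. We also give a short proof of their entrywise bound on eigenvector ratios.

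*JEL classification:* C14, C38, C58

*Keywords:* Co-jumps, Community detection, Spectral clustering, Exact recovery, $k$-means++

## 1. Introduction

### 1.1. Co-jump networks

Stock prices often jump together, and the counts of simultaneous jumps form a weighted network. Its edges are dependent, because one event can move many stocks. Ding et al. (2024) describe this network by a degree-corrected block model with dependent multivariate Poisson edges (DCBM-DMP). Their algorithm, SCORE-DMP, adapts the SCORE method of Jin (2015): it divides the leading eigenvectors entrywise by the first one and clusters the resulting rows.

Their Theorem 2.1 bounds the entrywise error of these ratios. Their main result, Theorem 2.2, is strong consistency: with high probability, every stock is classified correctly.

### 1.2. Eigenvector analysis for community detection

Strong consistency is usually proved by showing that the sample rows are close to population rows that are well separated. Jin (2015) describes the population rows of SCORE. Fan et al. (2018), Cape et al. (2019) and Pensky (2024) provide row-wise perturbation bounds that allow dependent errors. According to their Remark 2.3, Ding et al. (2024) compare eigenvectors twice, passing from the observed matrix to its mean and then to a low-rank matrix. Their proofs are in an online supplement that we have not seen.

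The shortest route we know from existing results goes through Theorem 4.2 of Cape et al. (2019). Written out, it needs four ingredients:

- the Davis–Kahan theorem;
- a four-term expansion of the aligned eigenvectors;
- a separate perturbation bound for the first eigenvector, based on an eigengap;
- the geometry of the population rows.

A different idea comes from graph partitioning. Lee et al. (2014) observe that an embedding by $K$ orthonormal vectors cannot concentrate along fewer than $K$ directions. Ostrovsky et al. (2012) show that distance-based seeding works when $K$ centers fit the data much better than $K-1$ centers. Kolev and Mehlhorn (2015) verify this condition for Laplacian embeddings under an eigenvalue gap.

### 1.3. Our contributions

We prove strong consistency without any of the four ingredients above. The proof rests on two facts about the sample ratios, where $K$ is the number of communities.

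1. Rows from the same community are close to each other. This is read off the eigenvalue equation.
2. The rows cannot be covered by $K-1$ open unit balls. This follows from orthonormality alone, and is a version for SCORE of the observation of Lee et al. (2014).

If $K$ small clusters cannot be covered by $K-1$ unit balls, they must be far apart, so we never need to locate them. Beyond elementary linear algebra and probability, the only result we quote is Weyl's inequality.

The same eigenvalue equation gives the entrywise bound at its original rate. Both theorems hold under Assumptions 1, 2 and 4 of Ding et al. (2024). Their Assumption 3 turns out to be redundant.

One point in the original statement needs care, because $k$-means++ is randomized. We obtain the stated failure probability $o(N^{-q})$ when the clustering step attains a constant approximation ratio, and also when it keeps the best of $\lceil\log N\rceil$ runs. For a single run, with the random seeding included in the probability, we prove strong consistency and show by example that the rate $o(N^{-q})$ is false in general.

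Section 2 states the results, Section 3 concludes, and Appendix A contains the proofs.

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_{\max}$ for the largest absolute entry. The $i$th row of $\mathbf M$ is $\mathbf M_{i\cdot}$, and $\lambda_k(\mathbf M)$ is its $k$th eigenvalue in decreasing order of absolute value. For a vector $u$, $|u|$ is taken entrywise. The symbols $O(\cdot)$ and $o(\cdot)$ apply uniformly to all entries of a vector or matrix. Positive constants $c$ and $C$ may change from line to line. They depend only on $q$ and on the fixed quantities in the assumptions.

## 2. Setting and main results

### 2.1. The co-jump network model

The stocks $1,\dots,N$ are partitioned into communities $V^{(1)},\dots,V^{(K)}$ of sizes $n_1,\dots,n_K$, with $K\ge2$. Stock $i$ has community label $g_i$ and jump rate $\theta_i$. Given a symmetric $K\times K$ matrix $\mathbf P$, put
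$$\Omega_{ij}=\theta_i\theta_jP_{g_ig_j},\qquad 1\le i,j\le N.$$

Events arrive according to a Poisson process $L$ of rate $\theta_{latent}$. The vector $\mathbf x_h\in\{0,1\}^N$ records which stocks jump at event $h$. These vectors are i.i.d. and independent of $L$, with
$$\mathbb P(x_{i,h}=1)=\frac{\theta_i}{\theta_{latent}},\qquad \mathbb P(x_{i,h}=x_{j,h}=1)=\frac{\Omega_{ij}}{\theta_{latent}}\quad(i\ne j).$$
The co-jump matrix is $\mathbf A=T^{-1}\sum_{h\le L(T)}\mathbf x_h\mathbf x_h^\top$. Each $TA_{ij}$ is therefore a Poisson variable, and
$$\mathbb EA_{ii}=\theta_i,\qquad \mathbb EA_{ij}=\Omega_{ij}\quad(i\ne j).\tag{2.1}$$

### 2.2. Algorithm for community detection

SCORE-DMP has four steps.

- **Step I.** Form $\mathbf A$.
- **Step II.** Compute $\widehat\lambda_k=\lambda_k(\mathbf A)$ and orthonormal eigenvectors $\widehat\eta_k$ for $k\le K$.
- **Step III.** Form the $N\times(K-1)$ matrix $\widehat{\mathbf R}$ with entries $\widehat R_{ik}=(\widehat\eta_{k+1})_i/(\widehat\eta_1)_i$.
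- **Step IV.** Choose $K$ centers by $k$-means++ and assign each row of $\widehat{\mathbf R}$ to a nearest center.

The cost of a set $\mathcal Z$ of centers is
$$\Phi(\mathcal Z)=\sum_{i=1}^N d_i(\mathcal Z)^2,\qquad d_i(\mathcal Z)=\min_{z\in\mathcal Z}\|\widehat{\mathbf R}_{i\cdot}-z\|.$$
A run of $k$-means++ (Arthur and Vassilvitskii, 2007) starts from a uniformly chosen row. While the current set $\mathcal Z$ has fewer than $K$ seeds, it adds row $i$ with probability $d_i(\mathcal Z)^2/\Phi(\mathcal Z)$. It then performs Lloyd iterations, which move each center to the mean of the rows assigned to it and never increase $\Phi$. Our results hold for any number of these iterations.

Let $\mathrm{Hamm}_N$ be the number of misclassified stocks, minimized over relabelings of the communities. A zero denominator in Step III counts as a failure.

### 2.3. Theoretical properties of SCORE-DMP

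The assumptions and the two theorems are numbered as in Ding et al. (2024).

**Assumption 1.** The rates satisfy $c\le\theta_i\le\theta_{latent}\le C$. The matrix $\mathbf P$ is fixed and nonsingular, and its entries are positive.

**Assumption 2.** The communities are balanced: $n_{\min}:=\min_kn_k\ge cN$.

**Assumption 3.** We have $\lambda_1(\mathbf{DPD})-|\lambda_2(\mathbf{DPD})|\ge c$, where $\mathbf D$ is diagonal with $D_{kk}=(\sum_{i\in V^{(k)}}\theta_i^2/\sum_i\theta_i^2)^{1/2}$.

**Assumption 4.** $N\to\infty$ and $(\log N)/T\to0$.

Assumption 3 is listed only for comparison. Define $\lambda_k$, $\eta_k$ and $\mathbf R$ by applying Steps II and III to $\boldsymbol\Omega$, and put
$$\varepsilon=\sqrt{\frac{\log N}{T}}+\frac1N .$$

**Theorem 2.1.** *Let Assumptions 1, 2 and 4 hold, and fix $q>0$. With probability $1-o(N^{-q})$, there is an orthogonal matrix $\mathbf H$, depending on $\mathbf A$, such that*
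$$\|\widehat{\mathbf R}\mathbf H-\mathbf R\|_{\max}\le C\varepsilon.\tag{2.2}$$

**Theorem 2.2.** *Let Assumptions 1, 2 and 4 hold, and fix $q>0$.*

*(i) If the cost of the centers in Step IV is at most a constant $\alpha\ge1$ times the minimum cost of $K$ centers, then*
$$\mathbb P(\mathrm{Hamm}_N>0)=o(N^{-q}).\tag{2.3}$$

*(ii) If Step IV keeps the lowest-cost result of $m\ge1$ independent runs of $k$-means++, then*
$$\mathbb P(\mathrm{Hamm}_N>0)\le o(N^{-q})+(C\varepsilon^2)^m.\tag{2.4}$$
*In particular, this probability tends to zero for $m=1$, and (2.3) holds for $m\ge\log N$.*

**Remark 2.1.** Ding et al. (2024) state (2.3) without specifying the number of runs. Arthur and Vassilvitskii (2007) bound the expected cost of one run by $8(\log K+2)$ times the minimum. Part (i) gives (2.3) when this ratio is taken as attained, while part (ii) accounts for the random seeding. The next result shows that the last term of (2.4) cannot be dropped.

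**Proposition 2.1.** *There is a DCBM-DMP with $K=3$ and $T=N^3$, satisfying Assumptions 1–4, for which a single run of $k$-means++ gives*
$$cN^{-2}\le\mathbb P(\mathrm{Hamm}_N>0)\le CN^{-2}$$
*for all large $N$ divisible by $10$.*

**Remark 2.2.** As in the original statements, $K$ is given. It can also be estimated by the rule of Liu et al. (2019), which counts the eigenvalues with $|\lambda_k(\mathbf A)|>C_N\bar\lambda$, where $\bar\lambda$ is the mean absolute eigenvalue. Work on the event of Lemma A.1. Since $\mathbf A$ is positive semidefinite, $\bar\lambda=\operatorname{tr}(\mathbf A)/N\in[c,C]$. Also $|\lambda_K(\mathbf A)|\ge cN$, and $|\lambda_{K+1}(\mathbf A)|\le CN\varepsilon$ by Weyl's inequality. Hence the rule returns $K$ whenever $N\varepsilon\ll C_N\ll N$, and both theorems remain valid.

Remarks 2.1 and 2.2 of Ding et al. (2024) discuss nearly singular $\mathbf P$ and growing $K$. Our argument handles both when the entries of $\mathbf P$ stay bounded above and below.

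**Proposition 2.2.** *Let $K$ and $\mathbf P$ depend on $N\to\infty$. Suppose that all $\theta_i$ and $P_{k\ell}$ lie in $[c,C]$, that $n_{\min}\ge cN/K$, and that*
$$\widetilde\varepsilon:=K^{5/2}\varepsilon/\lambda_K(\mathbf P)^2\to0.$$
*Then the conclusions of Theorem 2.2 hold with $\widetilde\varepsilon$ in place of $\varepsilon$.*

## 3. Conclusion

Under Assumptions 1, 2 and 4, strong consistency of SCORE-DMP can be read directly from the sample eigenvectors. The eigenvalue equation keeps each community together, and orthonormality keeps the communities apart. The dependence among edges plays no role, because the only fact needed about the distribution of $\mathbf A$ is a tail bound for each entry. The seeding of $k$-means++ can dominate the failure probability, and logarithmically many runs remove this effect.

## Appendix A. Proofs

Throughout, $N$ is large, $q>0$ is fixed and $\mathbf E=\mathbf A-\boldsymbol\Omega$. We use Weyl's inequality for singular values (Horn and Johnson, 2013, Section 7.3): for symmetric $\mathbf M$ and $\mathbf M'$,
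$$\big|\,|\lambda_k(\mathbf M)|-|\lambda_k(\mathbf M')|\,\big|\le\|\mathbf M-\mathbf M'\|.$$
We prove Theorem 2.2 first, since it does not use Theorem 2.1.

### A.1. Preliminaries

**Lemma A.1.** *The matrix $\boldsymbol\Omega$ has rank $K$, and $|\lambda_K|\ge cN$. There is an event $\mathcal G$, determined by $\mathbf A$ and of probability at least $1-2N^{-q-1}$, on which*
$$c\le A_{ij}\le C,\qquad \|\mathbf E\|\le\max_i\sum_j|E_{ij}|\le CN\varepsilon,\qquad|\widehat\lambda_K|\ge cN.$$

*Proof.* Put $s_k=(\sum_{i\in V^{(k)}}\theta_i^2)^{1/2}$, $\mathbf S=\operatorname{diag}(s_k)$ and $X_{ik}=\theta_i\mathbb 1_{\{g_i=k\}}/s_k$. Then $\mathbf X$ has orthonormal columns and $\boldsymbol\Omega=\mathbf X(\mathbf{SPS})\mathbf X^\top$. So $\boldsymbol\Omega$ has rank $K$, and
$$|\lambda_K|=\|(\mathbf{SPS})^{-1}\|^{-1}\ge c\,n_{\min}|\lambda_K(\mathbf P)|\ge cN.\tag{A.1}$$

Let $b$ be a constant bounding all $\mathbb EA_{ij}$. For $|s|\le1$ we have $e^s-1-s\le s^2$, so the Poisson moment generating function gives $\mathbb Ee^{sT(A_{ij}-\mathbb EA_{ij})}\le e^{Tbs^2}$. Markov's inequality with $s=\pm t/(2b)$ yields
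$$\mathbb P(|A_{ij}-\mathbb EA_{ij}|>t)\le2e^{-Tt^2/(4b)},\qquad 0<t\le2b.$$
Take $t=2\sqrt{b(q+3)(\log N)/T}=o(1)$ and $\mathcal G=\{\|\mathbf A-\mathbb E\mathbf A\|_{\max}\le t\}$. A union bound gives the stated probability.

On $\mathcal G$, (2.1) gives $c\le A_{ij}\le C$ and $\sum_j|E_{ij}|\le Nt+C\le CN\varepsilon$. The spectral norm of a symmetric matrix is at most its largest absolute row sum. Weyl's inequality and (A.1) then give $|\widehat\lambda_K|\ge cN$. ∎

The next lemma is a classical estimate of Perron–Frobenius type.

**Lemma A.2.** *Let $\mathbf M$ be a symmetric $N\times N$ matrix with entries in $[a,b]$, where $a>0$. Let $\mathbf Mu=\lambda u$ with $\|u\|=1$. Then $|\lambda u_i|\le b\sqrt N$ for all $i$. If $|\lambda|=\|\mathbf M\|$, then $\lambda\ge aN$ and, after a choice of sign, $u_i\ge a/(b\sqrt N)$ for all $i$.*

*Proof.* The first claim is the Cauchy–Schwarz inequality applied to $\lambda u_i=\mathbf M_{i\cdot}u$. Now let $|\lambda|=\|\mathbf M\|$. If $u$ had entries of both signs, then $|\lambda|=|u^\top\mathbf Mu|<|u|^\top\mathbf M|u|\le\|\mathbf M\|$, a contradiction. So we may take $u\ge0$, and then
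$$a\sum_ju_j\le\lambda u_i\le b\sum_ju_j .$$
Summing over $i$ gives $\lambda\ge aN$. Comparing two coordinates gives $\min_iu_i\ge(a/b)\max_iu_i\ge a/(b\sqrt N)$. ∎

From now on we work on $\mathcal G$ and take $\widehat\eta_1$ and $\eta_1$ positive. These signs do not affect distances between rows, and they can be absorbed into $\mathbf H$. Put $\widehat{\mathbf U}=(\widehat\eta_1,\dots,\widehat\eta_K)$ and $\widehat{\boldsymbol\Lambda}=\operatorname{diag}(\widehat\lambda_1,\dots,\widehat\lambda_K)$. The two lemmas give
$$\widehat{\mathbf U}=O(N^{-1/2}),\qquad(\widehat\eta_1)_i\ge cN^{-1/2}.\tag{A.2}$$
As is customary in factor analysis (Bai, 2003), we write the eigenvalue equation $\mathbf A\widehat{\mathbf U}=\widehat{\mathbf U}\widehat{\boldsymbol\Lambda}$ as
$$\widehat{\mathbf U}=\boldsymbol\Omega\widehat{\mathbf U}\widehat{\boldsymbol\Lambda}^{-1}+\mathbf F,\qquad\mathbf F:=\mathbf E\widehat{\mathbf U}\widehat{\boldsymbol\Lambda}^{-1}=O(\varepsilon N^{-1/2}).\tag{A.3}$$
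The bound holds because $|F_{ik}|\le\|\widehat{\mathbf U}\|_{\max}\sum_j|E_{ij}|/|\widehat\lambda_k|$.

Finally, let $\phi(y)=(y_2,\dots,y_K)/y_1$, so that $\widehat{\mathbf R}_{i\cdot}=\phi(\widehat{\mathbf U}_{i\cdot})$. This map is invariant under scaling, and for $y_1,y_1'>0$,
$$\|\phi(y)-\phi(y')\|\le\frac{\|y-y'\|}{y_1}+\frac{\|y'\|\,|y_1-y_1'|}{y_1y_1'}.\tag{A.4}$$

### A.2. Proof of Theorem 2.2

The following lemma uses only that $\widehat{\mathbf U}$ has orthonormal columns and that $\widehat{\mathbf R}$ is defined.

**Lemma A.3.** *For every nonempty set $\mathcal Z$ of at most $K-1$ points in $\mathbb R^{K-1}$,*
$$\sum_i(\widehat\eta_1)_i^2\,d_i(\mathcal Z)^2\ge1.$$
*In particular, $K-1$ open unit balls cannot cover the rows of $\widehat{\mathbf R}$.*

*Proof.* Choose a unit vector $w\in\mathbb R^K$ orthogonal to $(1,z)$ for every $z\in\mathcal Z$. For each such $z$ we have $(1,\widehat{\mathbf R}_{i\cdot})w=(0,\widehat{\mathbf R}_{i\cdot}-z)w$, so $|(1,\widehat{\mathbf R}_{i\cdot})w|\le d_i(\mathcal Z)$. Hence
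$$1=\|\widehat{\mathbf U}w\|^2=\sum_i(\widehat\eta_1)_i^2\big((1,\widehat{\mathbf R}_{i\cdot})w\big)^2\le\sum_i(\widehat\eta_1)_i^2\,d_i(\mathcal Z)^2 .$$
The weights $(\widehat\eta_1)_i^2$ sum to one, so $d_i(\mathcal Z)\ge1$ for some $i$. ∎

*Step 1: each community has small diameter.* If $g_i=g_j$, then $\boldsymbol\Omega_{i\cdot}/\theta_i=\boldsymbol\Omega_{j\cdot}/\theta_j$. By (A.3),
$$\widehat{\mathbf U}_{i\cdot}/\theta_i-\widehat{\mathbf U}_{j\cdot}/\theta_j=\mathbf F_{i\cdot}/\theta_i-\mathbf F_{j\cdot}/\theta_j=O(\varepsilon N^{-1/2}).$$
Applying (A.4) to the two vectors on the left and using (A.2), we get
$$\rho:=\max_{g_i=g_j}\|\widehat{\mathbf R}_{i\cdot}-\widehat{\mathbf R}_{j\cdot}\|\le C\varepsilon\le\tfrac14.$$

*Step 2: any $K$ centers with cost below $n_{\min}/16$ give the true partition.* Each community then has a row at distance less than $1/4$ from some center. By Step 1, the whole community lies in the open ball of radius $1/2$ around that center. So the $K$ balls of radius $1/2$ around the centers cover all rows.

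By Lemma A.3, each of these balls contains a row. The balls are also disjoint, since two intersecting ones could be replaced by a single open unit ball, again contradicting Lemma A.3. Thus each ball contains exactly one community, and each row is strictly closest to the center of its own ball.

*Step 3: the algorithm finds such centers.* Taking one row from each community gives a cost of at most $N\rho^2$. Since $\alpha N\rho^2<n_{\min}/16$ for large $N$, part (i) follows.

For part (ii), condition on $\mathbf A$. While the set $\mathcal Z$ of seeds has fewer than $K$ elements, Lemma A.3 and (A.2) give $\Phi(\mathcal Z)\ge cN$. The communities that already contain a seed contribute at most $N\rho^2$ to this cost. So the next seed falls in one of them with probability at most $C\rho^2$.

With probability at least $1-CK\rho^2$, a run therefore seeds every community and ends with cost at most $N\rho^2$. If any of the $m$ runs does so, Step 2 applies to the best run. Hence
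$$\mathbb P(\mathrm{Hamm}_N>0)\le2N^{-q-1}+(C\varepsilon^2)^m .$$
For $m\ge\log N$, the last term is at most $N^{\log(C\varepsilon^2)}$, which is $o(N^{-q})$ because $\varepsilon\to0$. ∎

Related uses of disjoint balls and of seeding estimates appear in Lyzinski et al. (2014) and Patel et al. (2023), respectively.

### A.3. Proof of Theorem 2.1

Put $\mathbf U=(\eta_1,\dots,\eta_K)$. By Lemmas A.1 and A.2, the bounds (A.2) also hold for $\mathbf U$ and $\eta_1$.

We first obtain an eigengap by Doeblin's minorization argument. For a small constant $\gamma>0$, the matrix $\mathbf M=\boldsymbol\Omega-\gamma N\eta_1\eta_1^\top$ has nonnegative entries. Since $\mathbf M\eta_2=\lambda_2\eta_2$,
$$|\lambda_2|\,\eta_1^\top|\eta_2|\le\eta_1^\top\mathbf M|\eta_2|=(\lambda_1-\gamma N)\,\eta_1^\top|\eta_2|,$$
and so
$$\lambda_1-|\lambda_2|\ge\gamma N.\tag{A.5}$$
Because $\mathbf{SPS}=(\sum_i\theta_i^2)\mathbf{DPD}$, this also shows that Assumptions 1 and 2 imply Assumption 3.

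The columns of $\mathbf U$ span the range of $\boldsymbol\Omega$. Thus (A.3) reads $\widehat{\mathbf U}=\mathbf{UW}+\mathbf F$ for a $K\times K$ matrix $\mathbf W$, and
$$\mathbf W=\mathbf U^\top\widehat{\mathbf U}+O(\varepsilon),\qquad\mathbf W^\top\mathbf W=(\widehat{\mathbf U}-\mathbf F)^\top(\widehat{\mathbf U}-\mathbf F)=\mathbf I+O(\varepsilon).\tag{A.6}$$
For $k\ge2$,
$$(\widehat\lambda_1-\lambda_k)\,\eta_k^\top\widehat\eta_1=\eta_k^\top\mathbf E\widehat\eta_1=O(N\varepsilon),$$
and $\widehat\lambda_1-\lambda_k\ge cN$ by (A.5) and Weyl's inequality. Hence $W_{k1}=O(\varepsilon)$. By (A.6) and $\eta_1^\top\widehat\eta_1>0$, it follows that $W_{11}=1+O(\varepsilon)$.

With $e_1$ the first coordinate vector, we have shown that $\mathbf We_1=e_1+O(\varepsilon)$. Multiplying by $\mathbf W^\top$ and using (A.6) gives $\mathbf W^\top e_1=e_1+O(\varepsilon)$. Therefore
$$\mathbf W=\operatorname{diag}(1,\mathbf W_0)+O(\varepsilon),\qquad\mathbf W_0^\top\mathbf W_0=\mathbf I+O(\varepsilon),$$
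where $\mathbf W_0$ is the lower right block of $\mathbf W$. Replacing the singular values of $\mathbf W_0$ by one gives an orthogonal matrix $\mathbf H^\top=\mathbf W_0+O(\varepsilon)$. Then
$$\widehat{\mathbf U}\operatorname{diag}(1,\mathbf H)=\mathbf U+O(\varepsilon N^{-1/2}).$$
Applying (A.4) to each row proves (2.2) on $\mathcal G$. ∎

### A.4. Proof of Proposition 2.1

*The model.* Let $N=10n$, $T=N^3$ and $\theta_{latent}=1$, with community sizes $2n$, $4n$ and $4n$. In each community, half of the stocks have $\theta_i=1/2$ and half have $\theta_i=1/4$.

At each event, draw $\xi$ uniformly from $\{1,2,3\}$. Given $\xi$, the stocks jump independently, with probability $2\theta_i$ if $g_i=\xi$ and $\theta_i/2$ otherwise. This is a DCBM-DMP with $P_{kk}=3/2$ and $P_{k\ell}=3/4$ for $k\ne\ell$. Assumptions 1, 2 and 4 hold, and hence so does Assumption 3. The upper bound is (2.4) with $q=2$ and $m=1$. For the lower bound we work on $\mathcal G$.

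*The three clusters.* We have $\mathbf U=\mathbf{XQ}$, where $\mathbf Q$ is an orthogonal matrix of eigenvectors of
$$\mathbf{SPS}\ \propto\ \begin{pmatrix}2&\sqrt2&\sqrt2\\ \sqrt2&4&2\\ \sqrt2&2&4\end{pmatrix}.$$
The first column of $\mathbf Q$ is proportional to $(1,r,r)^\top$ with $r=1+1/\sqrt2$. Thus $\mathbf R_{i\cdot}=v_{g_i}$, where $(1,v_k)=\mathbf Q_{k\cdot}/Q_{k1}$. Orthonormality of the rows of $\mathbf Q$ gives $\|v_1\|^2=Q_{11}^{-2}-1>0$ and $\|v_k-v_\ell\|^2=Q_{k1}^{-2}+Q_{\ell1}^{-2}$ for $k\ne\ell$. These numbers do not depend on $N$, and
$$\|v_2-v_3\|<\|v_1-v_2\|=\|v_1-v_3\|.\tag{A.7}$$
By (2.2), $\widehat{\mathbf R}_{i\cdot}\mathbf H=v_{g_i}+o(1)$.

*The two halves of $V^{(1)}$ are at least $c/N$ apart.* Put $\delta_i=\theta_i-\Omega_{ii}$, which equals $1/8$ on one half and $5/32$ on the other. Since $T=N^3$, we have $\mathbf E=\operatorname{diag}(\delta_i)+o(1/N)$. For $i\in V^{(1)}$, the eigenvalue equation and (A.2) give
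$$(\widehat\lambda_k-\delta_i)(\widehat\eta_k)_i=\theta_ib_k+o(N^{-1/2}),$$
where $b_k=\boldsymbol\Omega_{i\cdot}\widehat\eta_k/\theta_i$ does not depend on $i\in V^{(1)}$. The left side is $O(\sqrt N)$, and it is at least $c\sqrt N$ for $k=1$. Dividing, and using $cN\le|\widehat\lambda_k|\le CN$, we get
$$\widehat R_{ik}=f_k(\delta_i)+o(1/N),\qquad f_k(\delta)=\frac{b_{k+1}}{b_1}\cdot\frac{\widehat\lambda_1-\delta}{\widehat\lambda_{k+1}-\delta}.$$
As $\|\widehat{\mathbf R}_{i\cdot}\|\to\|v_1\|>0$, some $k$ has $|b_{k+1}/b_1|\ge c$. For this $k$, (A.5) and Weyl's inequality give
$$|f_k'(\delta)|=\left|\frac{b_{k+1}}{b_1}\right|\frac{\widehat\lambda_1-\widehat\lambda_{k+1}}{(\widehat\lambda_{k+1}-\delta)^2}\ge\frac cN,\qquad0\le\delta\le1 .$$
The claim follows from the mean value theorem.

*A bad seeding.* The first seed lies in $V^{(1)}$ with probability $1/5$. Given this, the second lies in the other half of $V^{(1)}$ with probability at least $n(c/N)^2/(CN)\ge cN^{-2}$. By Step 3 of Section A.2, the third then lies outside $V^{(1)}$ with probability at least $1/2$.

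*Lloyd iterations do not repair it.* After such a seeding, the centers have two properties:

- The first two lie in the convex hull of the rows of $V^{(1)}$, and the third lies in the convex hull of the other rows.
- Each of the first two is strictly closer than the other to some row of $V^{(1)}$.

By (A.7), the third center then receives exactly $V^{(2)}\cup V^{(3)}$, and the first two split $V^{(1)}$ into nonempty parts. So an iteration preserves the first property.

The means of the two parts lie strictly on opposite sides of the old perpendicular bisector, so they are distinct. Each mean lies strictly on its own side of the new bisector, and hence so does one of the rows that it averages. So the second property is preserved too.

Thus $V^{(2)}$ and $V^{(3)}$ stay merged, and $\mathbb P(\mathrm{Hamm}_N>0)\ge cN^{-2}\,\mathbb P(\mathcal G)\ge cN^{-2}$. ∎

### A.5. Proof of Proposition 2.2

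Here constants do not depend on $K$ or $\mathbf P$. Put $\kappa=K/|\lambda_K(\mathbf P)|$. Since $\|\mathbf P\|\le CK$, we have $\kappa\ge c$. The hypothesis $\widetilde\varepsilon=\sqrt K\kappa^2\varepsilon\to0$ therefore implies $\varepsilon\to0$ and $\kappa\varepsilon\to0$.

The bounds on $\mathbb P(\mathcal G)$, $A_{ij}$ and $\mathbf E$ in Lemma A.1 are unchanged. The first inequality in (A.1) and Weyl's inequality give $|\widehat\lambda_K|\ge cN/\kappa$. Lemma A.2 still gives $\widehat\lambda_1\ge cN$ and $c\le\sqrt N(\widehat\eta_1)_i\le C$. From $\widehat{\mathbf U}_{i\cdot}=\mathbf A_{i\cdot}\widehat{\mathbf U}\widehat{\boldsymbol\Lambda}^{-1}$ and the definition of $\mathbf F$,
$$\|\widehat{\mathbf U}_{i\cdot}\|\le\frac{C\kappa}{\sqrt N},\qquad\|\mathbf F_{i\cdot}\|\le\frac{C\kappa^2\varepsilon}{\sqrt N},\qquad|F_{i1}|\le\frac{C\varepsilon}{\sqrt N}.$$
With these bounds, Step 1 of Section A.2 gives $\rho\le C\kappa^2\varepsilon$. Hence $K\rho^2\le C\widetilde\varepsilon^{\,2}\to0$ and $N\rho^2=o(n_{\min})$, which is all that Steps 2 and 3 require. ∎

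## References

Arthur, D., Vassilvitskii, S., 2007. k-means++: The advantages of careful seeding. In: Proc. 18th ACM-SIAM Symposium on Discrete Algorithms, 1027–1035.

Bai, J., 2003. Inferential theory for factor models of large dimensions. Econometrica 71 (1), 135–171.

Cape, J., Tang, M., Priebe, C.E., 2019. The two-to-infinity norm and singular subspace geometry with applications to high-dimensional statistics. Ann. Statist. 47 (5), 2405–2439.

Ding, Y., Li, Y., Liu, G., Zheng, X., 2024. Stock co-jump networks. J. Econometrics 239, 105420.

Fan, J., Wang, W., Zhong, Y., 2018. An $\ell_\infty$ eigenvector perturbation bound and its application to robust covariance estimation. J. Mach. Learn. Res. 18 (207), 1–42.

Horn, R.A., Johnson, C.R., 2013. Matrix Analysis, second ed. Cambridge University Press.

Jin, J., 2015. Fast community detection by SCORE. Ann. Statist. 43 (1), 57–89.

Kolev, P., Mehlhorn, K., 2015. Approximate spectral clustering: Efficiency and guarantees. arXiv:1509.09188.

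Lee, J.R., Oveis Gharan, S., Trevisan, L., 2014. Multiway spectral partitioning and higher-order Cheeger inequalities. J. ACM 61 (6), Article 37.

Liu, Y., Hou, Z., Yao, Z., Bai, Z., Hu, J., Zheng, S., 2019. Community detection based on the $L_\infty$ convergence of eigenvectors in DCBM. arXiv:1906.06713.

Lyzinski, V., Sussman, D.L., Tang, M., Athreya, A., Priebe, C.E., 2014. Perfect clustering for stochastic blockmodel graphs via adjacency spectral embedding. Electron. J. Stat. 8 (2), 2905–2922.

Ostrovsky, R., Rabani, Y., Schulman, L.J., Swamy, C., 2012. The effectiveness of Lloyd-type methods for the k-means problem. J. ACM 59 (6), Article 28.

Patel, D., Shen, H., Bhamidi, S., Liu, Y., Pipiras, V., 2023. Consistency of Lloyd's algorithm under perturbations. arXiv:2309.00578.

Pensky, M., 2024. Davis–Kahan theorem in the two-to-infinity norm and its application to perfect clustering. arXiv:2411.11728.
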